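# A Short Proof of Convergence Rates for Tikhonov Regularization in Banach Spaces under a Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2007 Hofmann, Kaltenbacher, Pöschl and Scherzer obtained convergence rates for Tikhonov regularization of nonlinear equations in Banach spaces, with a convex penalty and an a priori parameter choice, from a source condition in the form of a variational inequality. The proofs known to us rely on Young's inequality, on convex conjugates, or on a case distinction according to the size of the residual. We give a proof of the full theorem that needs none of these and covers all residual exponents $1\le p<\infty$ in one argument. If the residual is measured in units of the noise level, the hypotheses combine into one scalar inequality whose right-hand side does not depend on the noise level, and both rates can be read off from it. An example shows that this inequality cannot be improved under the given hypotheses.

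## 1 Introduction

Let $F:\mathcal D(F)\subseteq U\to V$ be a possibly nonlinear and non-smooth operator between real Banach spaces. The task is to solve the ill-posed equation

$$F(u)=v \tag{1}$$

from a perturbed right-hand side $v^\delta$. Tikhonov regularization does this by minimizing

$$\boxed{\mathcal T_\alpha(u):=\|F(u)-v^\delta\|^p+\alpha\mathcal R(u),} \tag{2}$$

where $\alpha>0$, $1\le p<\infty$, and $\mathcal R:U\to[0,+\infty]$ is proper and convex.

The rates of Engl, Kunisch and Neubauer [4], Burger and Osher [2], and Resmerita and Scherzer [10] require a derivative of $F$. Hofmann, Kaltenbacher, Pöschl and Scherzer [8, Theorem 4.4] showed that the variational inequality (5) below can replace both differentiability and the classical source condition.

This note has two aims:

1. We reprove [8, Theorem 4.4] from the definitions, including the case $p=1$ and the restriction of the variational inequality to a level set. The opening move, which combines minimality with the variational inequality, is that of [8]. What we remove is the subsequent estimation of the residual and the error. One substitution reduces it to the fact that $1+\lambda(1+t)-t^p\to-\infty$ as $t\to\infty$, provided that $p>1$ or $\lambda<1$. Remark 3.5 compares this with earlier proofs.

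2. We show that the shorter argument loses nothing. For given $p$, $\alpha$, $\delta$ and given constants in (5), the bounds it yields are attained by a suitable problem.

## 2 Notation and Assumptions

Throughout, $U$, $V$, $F$, $\mathcal R$ and $p$ are as in the introduction. We write $\mathcal D:=\{u\in\mathcal D(F):\mathcal R(u)<\infty\}$ and denote the level sets of (2) by

$$\mathcal M_\alpha(\rho):=\{u\in\mathcal D:\mathcal T_\alpha(u)\le\rho\}. \tag{3}$$

**Definition 2.1.** *Let $u^\dagger\in\mathcal D$ and $\xi\in\partial\mathcal R(u^\dagger)\subseteq U^*$. The* Bregman distance *from $u^\dagger$ to $u\in\mathcal D$ is*

$$D_\xi(u,u^\dagger):=\mathcal R(u)-\mathcal R(u^\dagger)+\langle\xi,u^\dagger-u\rangle .$$

It is finite, and it is nonnegative because $\xi$ is a subgradient.

**Remark 2.2.** The continuity and compactness hypotheses of [8, Assumption 2.1] ensure that (2) has a minimizer. We do not need them. Given a solution $u^\dagger\in\mathcal D$ of (1), we let $u_\alpha^\delta$ denote *any* element of $\mathcal D$ with

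$$\mathcal T_\alpha(u_\alpha^\delta)\le\mathcal T_\alpha(u^\dagger).$$

Every minimizer of (2) is such an element.

## 3 The Convergence Rates Result

The following hypotheses are those of [8, Assumption 4.1], without the parts that we do not use.

**Assumption 3.1.**

1. *$u^\dagger\in\mathcal D$ solves (1), and $\xi\in\partial\mathcal R(u^\dagger)$.*

2. *$\delta>0$ and $\|v-v^\delta\|\le\delta$.*

3. *$0<\alpha\le\alpha_{\max}$ and*
$$\rho\ge\alpha_{\max}\left(\mathcal R(u^\dagger)+\frac{\delta^p}{\alpha}\right). \tag{4}$$

4. *With constants $0\le\beta_1<1$ and $\beta_2\ge0$,*
$$\langle\xi,u^\dagger-u\rangle\le\beta_1D_\xi(u,u^\dagger)+\beta_2\|F(u)-F(u^\dagger)\|\qquad\text{for all }u\in\mathcal M_{\alpha_{\max}}(\rho). \tag{5}$$

For both parameter choices below, $\alpha\to0$ and $\delta^p/\alpha\to0$. Item 3 therefore holds for small $\delta$ with any fixed $\alpha_{\max}>0$ and $\rho>\alpha_{\max}\mathcal R(u^\dagger)$.

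**Theorem 3.2. (Convergence Rates, [8, Theorem 4.4])** *Let $0<c\le C$. Suppose that Assumption 3.1 holds with $\alpha=\alpha(\delta)$ for all sufficiently small $\delta$, where $u^\dagger,\xi,\beta_1,\beta_2$ do not depend on $\delta$. Then the following hold as $\delta\to0$.*

- *If $p>1$ and $c\delta^{p-1}\le\alpha\le C\delta^{p-1}$, then*
$$D_\xi(u_\alpha^\delta,u^\dagger)=O(\delta),\qquad\|F(u_\alpha^\delta)-v^\delta\|=O(\delta),\qquad\mathcal R(u_\alpha^\delta)\le\mathcal R(u^\dagger)+\frac{\delta}{c}.$$

- *If $p=1$ and $c\delta^\epsilon\le\alpha\le C\delta^\epsilon$ with $0<\epsilon<1$, then*
$$D_\xi(u_\alpha^\delta,u^\dagger)=O(\delta^{1-\epsilon}),\qquad\|F(u_\alpha^\delta)-v^\delta\|=O(\delta),\qquad\mathcal R(u_\alpha^\delta)\le\mathcal R(u^\dagger)+\frac{\delta^{1-\epsilon}}{c}.$$

*Proof.* For small $\delta$ we have $\alpha\beta_2\le\lambda\delta^{p-1}$, with $\lambda:=C\beta_2$ if $p>1$ and $\lambda:=1/2$ if $p=1$. Put $u:=u_\alpha^\delta$ and write its residual as

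$$\|F(u)-v^\delta\|=t\delta .$$

From $\alpha\le\alpha_{\max}$ and $\mathcal T_\alpha(u)\le\mathcal T_\alpha(u^\dagger)$ we get

$$\frac{\mathcal T_{\alpha_{\max}}(u)}{\alpha_{\max}}\le\frac{(t\delta)^p}{\alpha}+\mathcal R(u)\le\frac{\delta^p}{\alpha}+\mathcal R(u^\dagger). \tag{6}$$

By (4), this puts $u$ in $\mathcal M_{\alpha_{\max}}(\rho)$. Since $\|F(u)-F(u^\dagger)\|\le(1+t)\delta$, inequality (5) and Definition 2.1 give

$$(1-\beta_1)D_\xi(u,u^\dagger)\le\mathcal R(u)-\mathcal R(u^\dagger)+\beta_2(1+t)\delta . \tag{7}$$

Multiply by $\alpha/\delta^p$ and use the second inequality in (6):

$$\boxed{0\le(1-\beta_1)\frac{\alpha}{\delta^p}D_\xi(u,u^\dagger)\le1-t^p+\lambda(1+t)=:h(t).} \tag{8}$$

The continuous function $h$ on $[0,\infty)$ does not depend on $\delta$ and tends to $-\infty$. So $h(t)\ge0$ keeps $t$ bounded, which means $\|F(u)-v^\delta\|=O(\delta)$. Also, $h$ is bounded above, which means $D_\xi(u,u^\dagger)=O(\delta^p/\alpha)$. Finally, $\mathcal R(u)\le\mathcal R(u^\dagger)+\delta^p/\alpha$ by (6). Inserting the lower bound for $\alpha$ gives the assertions. $\square$

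The rest of the note is commentary and is not needed for the proof.

**Remark 3.3.** The proof also gives explicit constants. Inequality (8) holds for every single pair $(\alpha,\delta)$ that satisfies Assumption 3.1, with $\lambda:=\alpha\beta_2/\delta^{p-1}$. Suppose that $p>1$ or $\lambda<1$. Then $h$ is concave, is positive at $0$ and tends to $-\infty$, so it has exactly one zero $t_\lambda$. Hence

$$\|F(u_\alpha^\delta)-v^\delta\|\le t_\lambda\,\delta,\qquad D_\xi(u_\alpha^\delta,u^\dagger)\le\frac{\max h}{1-\beta_1}\,\frac{\delta^p}{\alpha}. \tag{9}$$

For $p=1$ we have $t_\lambda=(1+\lambda)/(1-\lambda)$ and $\max h=1+\lambda$, which are the estimates (22) and (23) of [8]. For $p=2$ we have $h(t)=(1+t)(1+\lambda-t)$, so $t_\lambda=1+\lambda$ and $\max h=(1+\lambda/2)^2$.

**Remark 3.4.** Suppose that the last term of (5) is replaced by $\varphi(\|F(u)-F(u^\dagger)\|)$, where $\varphi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and positive on $(0,\infty)$. Such functions satisfy $\varphi(a\delta)\le a\varphi(\delta)$ for $a\ge1$ (cf. [5, Remark 5]), and the factor $a=1+t$ is always at least $1$. Thus (7) holds with $\varphi(\delta)$ in place of $\beta_2\delta$, and (8) holds whenever $\alpha\varphi(\delta)\le\lambda\delta^p$.

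Keep the other parts of Assumption 3.1, and let $c\delta^p/\varphi(\delta)\le\alpha\le C\delta^p/\varphi(\delta)$, with $C<1$ if $p=1$. Taking $\lambda=C$, the same proof gives

$$D_\xi(u_\alpha^\delta,u^\dagger)=O(\varphi(\delta)),\qquad\|F(u_\alpha^\delta)-v^\delta\|=O(\delta).$$

These rates are known, see [1, 7, 9].

**Remark 3.5.** Earlier proofs of Theorem 3.2 and of its extensions also begin with minimality and the variational inequality. They differ in how they dispose of the residual that then stands on both sides.

1. In [8] the cases $p=1$ and $p>1$ are argued separately, as they still are in the lecture notes [3]. For $p>1$, the proof in [8] absorbs the residual by Young's inequality with the conjugate exponent and then evaluates two explicit estimates. Variants of Young's inequality also drive the extensions in [1, 6].

2. Grasmair [7] and Werner and Hohage [12] use convex conjugates. In the form stated in [11, Proposition 2.3], this route requires the inequality $(a+b)^p\le2^{p-1}(a^p+b^p)$ and the conjugate of the index function, taken at one argument for the error and at another for the residual.

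3. Closest to the present proof are those of Hofmann and Mathé [9, Theorem 1] and Flemming [5, Theorem 6]. They first bound the residual by a multiple of $\delta$ and then estimate the error. The simplified version in [5], written for linear operators and the reversed Bregman distance, distinguishes whether the residual exceeds $\delta$. If it does, one cancels a power of the residual, extracts a $(p-1)$-th root, and substitutes the result back. This requires $p>1$.

Our proof contains none of these steps. It uses no auxiliary inequality besides the triangle inequality, and it draws both rates from the single line (8). The two alternatives of the theorem differ only in the value of $\lambda$ and in the bound inserted for $\alpha$.

Two of our ingredients are borrowed. The first inequality in (6), which replaces the computation in [8, Remark 3.6], is the nesting of level sets noted for exact data in [6, Proposition 3.1(ii)]. The form (7) of the variational inequality is standard, see [7, 9]. Rescaling is of course a familiar device, but we are not aware of an earlier proof of this theorem that concludes directly from (8).

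## 4 Example: Equality in the Scalar Inequality

Fix $p\ge1$, $\alpha,\delta>0$, $\beta_1\in[0,1)$ and $\beta_2\ge0$, and let $\lambda=\alpha\beta_2/\delta^{p-1}$. For an arbitrary $t\ge0$ with $h(t)\ge0$, we construct a problem that has a minimizer with residual $t\delta$ and with equality in the upper bound of (8). Put

$$d:=\frac{\delta^p\,h(t)}{(1-\beta_1)\alpha}\ge0,\qquad\xi:=-\beta_1d-\beta_2(1+t)\delta .$$

Take $U=V=\mathbb R$, $\mathcal D(F)=\{0,1\}$, $v=0$, $v^\delta=\delta$, and

$$F(u)=(1+t)\delta u,\qquad\mathcal R(u)=\max\{0,\;1+|\xi|+\xi u+du^2\}.$$

The functional $\mathcal R$ is convex and continuous, and on $[0,1]$ it equals the quadratic polynomial in its definition. The only solution of (1) is $u^\dagger=0$, and we have $\mathcal R'(0)=\xi$ and $D_\xi(1,0)=d$.

Inequality (5) is trivial at $u=0$, and at $u=1$ it is an equality by the choice of $\xi$. So Assumption 3.1 holds with $\alpha_{\max}=\alpha$ and any sufficiently large $\rho$. Moreover,

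$$\mathcal T_\alpha(1)-\mathcal T_\alpha(0)=(t\delta)^p-\delta^p+\alpha(\xi+d)=\delta^p\bigl(t^p-1+h(t)-\lambda(1+t)\bigr)=0 .$$

Hence $u=1$ is a minimizer, with residual $t\delta$ and Bregman distance $d$.

If $p>1$ or $\lambda<1$, choosing $t=t_\lambda$, or a maximum point of $h$, shows that each bound in (9) is attained. If $p=1$ and $\lambda\ge1$, every $t\ge0$ is admissible, so the residual has no bound in terms of $\alpha,\delta,\beta_1,\beta_2$ alone.

The problem constructed here depends on $\alpha$ and $\delta$. It shows that (9) is optimal over the class of all problems satisfying Assumption 3.1, and does not give a lower rate for a fixed operator.
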